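\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\H{\mathcal{H}}
\def\G{\mathcal{G}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\def\S{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KSD}{KSD}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Sharp Bernstein--von Mises Theorems for KSD-Bayes\\ in Growing and Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KSD-Bayes is a generalised Bayesian procedure for unnormalised models, whose loss is a kernel Stein discrepancy. Its Bernstein--von Mises theorem concerns a parameter of fixed finite dimension and carries no rate. Here we prove the theorem, in total variation, for a parameter in a separable Hilbert space and under second moment conditions only. In terms of an index $s_n$ of ill-posedness, the error is of order $s_n^2/\sqrt n$ for misspecified nonlinear models and $\sqrt{s_n/n}$ for natural exponential families. For well-specified nonlinear models it is $s_n^+/\sqrt n$, for a closely related index $s_n^+$. We show that all three rates are attained. For a fixed infinite-dimensional exponential family the theorem holds with every Gaussian prior, and for growing families we obtain a necessary and sufficient condition on the dimension. Consequences for contraction, robustness and coverage are derived.
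\end{abstract}

\section{Introduction}

Flexible statistical models tend to have both many parameters and a normalising constant that cannot be computed. \citet{Matsubara2022} dealt with the second difficulty by using a kernel Stein discrepancy (KSD) as the loss in a generalised Bayesian update \citep{Bissiri2016}. The resulting procedure, \emph{KSD-Bayes}, is supported by a Bernstein--von Mises theorem that allows for misspecification. That theorem keeps the parameter dimension $p$ fixed and gives no rate. The applications are more demanding: one of them is a nonparametric density model, truncated at $p=25$ and fitted to $n=82$ observations.

Dimension matters for KSD-Bayes in an unusual way. The kernel smooths the score of the model, so the Hessian of the loss has rapidly decaying eigenvalues, and sampling error in that Hessian is amplified. For a nonlinear model the loss is also non-convex, and its derivatives need only have two moments.

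This paper extends the Bernstein--von Mises theorem for KSD-Bayes to growing and infinite dimension, and determines its rate. The procedure itself is left unchanged. Let $H_*$ be the population Hessian, let $\Sigma$ be the covariance of a Gaussian reference prior, and put $C_n=(\Sigma^{-1}+nH_*)^{-1}$ and $s_n=1+n\tr C_n$. Apart from a term for non-Gaussian priors, the total variation distance from the generalised posterior to a Gaussian with covariance $C_n$ has the following order.
\begin{center}
\begin{tabular}{llll}
\hline
Model & Error & Upper bound & Lower bound\\
\hline
nonlinear, possibly misspecified & $s_n^2/\sqrt n$ & Theorem \ref{thm:general} & Theorem \ref{thm:sharp}\\
nonlinear, well-specified & $s_n^+/\sqrt n$ & Theorem \ref{thm:well} & Theorem \ref{thm:sharp}\\
exponential family, possibly misspecified & $\sqrt{s_n/n}$ & Theorem \ref{thm:exp} & Theorem \ref{thm:converse}\\
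\hline
\end{tabular}
\end{center}
The index $s_n^+$ is defined in Section \ref{sec:method}. The first row contains the theorem of \citet{Matsubara2022} and, for a Lipschitz prior density, equips it with the rate $n^{-1/2}$. The last row covers their density model with $p=\infty$. The lower bounds show that the restrictions on dimension are real. For example, in a Fourier model with a flat prior and an analytic kernel, the theorem already fails when $p$ is of order $\log n$.

Section \ref{sec:background} recalls KSD-Bayes and Section \ref{sec:method} defines the Gaussian approximation. The results are stated in Section \ref{sec:theory} and applied in Section \ref{sec:examples}. Section \ref{sec:conclusion} discusses earlier work and limitations. All proofs are in the supplement.

\section{Background}\label{sec:background}

We begin with the setting and the result to be improved.

\vspace{5pt}\noindent\textbf{Standing Assumptions:}
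The data $x_1,\dots,x_n\in\X$ are independent with law $\P$ and empirical measure $\P_n$. The model is $\{\P_\theta:\theta\in\Theta\}$, where $\Theta$ is a subset of a separable real Hilbert space $\G$. The kernel $K$ has a separable reproducing kernel Hilbert space $\H$. Each $\P_\theta$ has a Stein operator $\S_{\P_\theta}$ such that $\S_{\P_\theta}[g](x)=\ip{g}{\xi_\theta(x)}$ for all $g\in\H$, where $(\theta,x)\mapsto\xi_\theta(x)\in\H$ is measurable.

\subsection{Notation}

\textit{Functional analytic notation:} The norm of $\G$ is $|\cdot|$. The norm of $\H$ and operator norms are written $\|\cdot\|$, and Hilbert--Schmidt norms of linear and multilinear maps are written $\|\cdot\|_2$. The $r$-th Fr\'echet derivative in $\theta$ is $\partial^r$, and $\preceq$ is the order on self-adjoint operators.

\textit{Probabilistic notation:} We write $\P g=\int g\,\mathrm d\P$ and $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The measure $\gamma=\N(0,\Sigma)$ on $\G$ has an injective trace class covariance. Its Cameron--Martin norm is $|v|_\Sigma=|\Sigma^{-1/2}v|$, which is infinite outside the range of $\Sigma^{1/2}$.

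\subsection{KSD-Bayes}

Let $F(\theta)=\P\xi_\theta$ and $F_n(\theta)=\P_n\xi_\theta$. The squared kernel Stein discrepancies \citep{Chwialkowski2016,Liu2016} are
\[
f(\theta):=\KSD^2(\P_\theta\|\P)=\|F(\theta)\|^2,\qquad f_n(\theta):=\KSD^2(\P_\theta\|\P_n)=\|F_n(\theta)\|^2 .
\]
Given a prior $\pi$, the KSD-Bayes posterior is $\pi_n^D(\mathrm d\theta)\propto e^{-nf_n(\theta)}\pi(\mathrm d\theta)$. A learning rate $\beta$ is accommodated by using the kernel $\beta K$. Our results apply to any Stein operator. For the Langevin operator,
\begin{equation}\label{eq:langevin}
\xi_\theta(x)=K_x\nabla\log p_\theta(x)+\nabla_x\cdot K_x ,
\end{equation}
where $K_x:\R^d\to\H$ is the adjoint of evaluation at $x$.

\subsection{The Theorem in Fixed Dimension}\label{sec:old}

Theorem 2 of \citet{Matsubara2022} has the following hypotheses. The set $\Theta\subset\R^p$ is open, convex and bounded. The map $\theta\mapsto\S_{\P_\theta}[g](x)$ is three times continuously differentiable, and its derivatives of orders $0$ to $3$ are continuous functionals of $g$ whose norms have a square-integrable envelope. The function $f$ has a well-separated minimiser $\theta_*$ with non-singular Hessian $H_*$, and $f_n$ eventually has a minimiser $\hat\theta_n$. The prior has a density that is positive and continuous at $\theta_*$. The conclusion is that $\TV(\pi_n^D,\N(\hat\theta_n,(nH_*)^{-1}))\to0$ almost surely.

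\section{Methodology}\label{sec:method}

In infinite dimension $(nH_*)^{-1}$ is not the covariance of any measure on $\G$. We therefore keep the prior precision in the approximation, as do \citet{Shang2014} and \citet{SpokoinyPanov2019} for ordinary posteriors.

\begin{definition}[Gaussian Approximation]
For a bounded operator $H_*\succeq0$, let
\[
C_n=(\Sigma^{-1}+nH_*)^{-1}:=\Sigma^{1/2}(I+n\Sigma^{1/2}H_*\Sigma^{1/2})^{-1}\Sigma^{1/2}.
\]
The error at a centre $a\in\G$ is $\Delta_n(a)=\TV(\pi_n^D,\N(a,C_n))$, and $\Delta_n^*=\inf_a\Delta_n(a)$. Further,
\[
d_n=n\tr(H_*C_n),\qquad s_n=1+n\tr C_n,\qquad s_n^+=s_n+nd_n\|C_n\| .
\]
\end{definition}

The covariance $C_n$ is deterministic. Our upper bounds use explicit centres, while our lower bounds concern $\Delta_n^*$ and so hold for every centre. The number $d_n$ is the effective dimension of \citet{SpokoinyPanov2019}. In the setting of Section \ref{sec:old}, all of $d_n$, $s_n$ and $s_n^+$ are bounded. The natural centre is the minimiser $\theta_n$ of
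\[
\Psi_n(\theta)=nf_n(\theta)+\tfrac12|\theta|_\Sigma^2 ,
\]
a penalised form of the minimum KSD estimator of \citet{Barp2019}.

\section{Theoretical Assessment}\label{sec:theory}

Nonlinear models are treated in Section \ref{sec:nonlinear} and exponential families in Section \ref{sec:expfam}. Lower bounds follow in Section \ref{sec:lower} and statistical consequences in Section \ref{sec:conseq}. Throughout, $L\ge1$ is a constant, and $M$ denotes a constant that depends only on $L$ and may change between occurrences. Unless the setting is called \emph{fixed}, the space $\G$, the model, the kernel, the prior and $\P$ may all depend on $n$, provided that $L$ does not.

\subsection{Bernstein--von Mises for Nonlinear Models}\label{sec:nonlinear}

\begin{assumption}[Smoothness]\label{as:smooth}
The set $\Theta$ is open and convex, with diameter at most $L$. For each $x$, the map $\theta\mapsto\xi_\theta(x)$ is twice differentiable. There is a function $m$ with $\P m^2<L^2$ such that, for all $\theta,\theta'\in\Theta$,
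\[
\max_{r=0,1,2}\|\partial^r\xi_\theta(x)\|_2\le m(x),\qquad \|\partial^2\xi_\theta(x)-\partial^2\xi_{\theta'}(x)\|_2\le m(x)|\theta-\theta'| .
\]
\end{assumption}

\begin{assumption}[Quadratic Growth]\label{as:growth}
The set $\Theta$ contains the open ball of radius $1/L$ around a point $\theta_*$ with $|\theta_*|_\Sigma\le L$. The Hessian $H_*=\nabla^2f(\theta_*)$ satisfies $H_*\succeq0$, and $f(\theta_*+h)-f(\theta_*)\ge\ip{h}{H_*h}/(2L)$ whenever $\theta_*+h\in\Theta$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
On $\Theta$ we have $\pi(\mathrm d\theta)\propto w(\theta)\gamma(\mathrm d\theta)$, where $w\geq0$ and $|w(\theta)-1|\le\omega(|\theta-\theta_*|)$ for a continuous, concave, non-decreasing $\omega:[0,\infty)\to[0,L]$ with $\omega(0)=0$.
\end{assumption}

No lower bound on the spectrum of $H_*$ is imposed. Nor do we assume convexity, an entropy bound, or uniform convergence of $f_n$. The fluctuations at $\theta_*$ are summarised by
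\[
\zeta_n=1+\sqrt n\sum_{r=0}^2\|(\P_n-\P)\partial^r\xi_{\theta_*}\|_2,\qquad\text{for which}\quad\E\zeta_n\le1+3L .
\]

\begin{theorem}[Bernstein--von Mises in Any Dimension]\label{thm:general}
Let Assumptions \ref{as:smooth}--\ref{as:prior} hold. There are events $\Omega_n$ with $\Pr(\Omega_n)\ge1-n^{-2}$ and the following property. If $\Omega_n$ occurs, $\P_nm^2\le L^2$ and $\zeta_ns_n^2\le\sqrt n/M$, then $\Psi_n$ has a unique minimiser $\theta_n$ in $\Theta$, and
\[
\Delta_n(\theta_n)\le M\left\{\frac{\zeta_ns_n^2}{\sqrt n}+\omega\Big(\frac{\zeta_ns_n}{\sqrt n}\Big)\right\}.
\]
In particular, if $s_n=o(n^{1/4})$ then $\Delta_n(\theta_n)=O_P\{s_n^2/\sqrt n+\omega(s_n/\sqrt n)\}$.
\end{theorem}

\noindent Appendix \ref{app:general} gives the proof. The theorem in fixed dimension follows, now with a rate.

\begin{corollary}[Fixed Dimension]\label{cor:fixed}
Under the hypotheses in Section \ref{sec:old}, let $\omega$ be a concave modulus of continuity of the prior density at $\theta_*$, valid in a neighbourhood of $\theta_*$. Then
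\[
\TV\big(\pi_n^D,\N(\hat\theta_n,(nH_*)^{-1})\big)=O\{r_n+\omega(r_n)\}
\]
almost surely with $r_n=(n^{-1}\log\log n)^{1/2}$, and in probability with $r_n=n^{-1/2}$.
\end{corollary}

\noindent See Appendix \ref{app:fixed}. A well-specified model tolerates much more ill-posedness. Put $A=\partial F(\theta_*)$, and let $\tilde\theta_n$ minimise the linearised criterion $n\|F_n(\theta_*)+A(\theta-\theta_*)\|^2+\frac12|\theta|_\Sigma^2$ over $\G$.

\begin{theorem}[Well-Specified Models]\label{thm:well}
Let Assumptions \ref{as:smooth}--\ref{as:prior} hold with $f(\theta_*)=0$. If $s_n^+=o(n^{1/2})$, then
\[
\Delta_n(\tilde\theta_n)=O_P\Big\{s_n^+/\sqrt n+\omega\big(\sqrt{s_n^+/n}\big)\Big\}.
\]
\end{theorem}

\noindent This is proved in Appendix \ref{app:well}.

\subsection{Bernstein--von Mises for Exponential Families}\label{sec:expfam}

For a natural exponential family $p_\theta(x)\propto\exp\{\ip{\theta}{t(x)}+b(x)\}$, the map \eqref{eq:langevin} is affine in $\theta$, with linear part $D(x)v=K_x\nabla\ip{v}{t(x)}$. We use only this structure.

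\begin{assumption}[Affine Stein Operator]\label{as:affine}
We have $\Theta=\G$ and $\xi_\theta(x)=\xi_0(x)+D(x)\theta$, where $\P\|\xi_0\|^2<\infty$ and $\P\|D\|_2^2<\infty$.
\end{assumption}

Now $A=\P D$, and the Hessian $H_*=2A^*A$ is constant. Define
\[
V=\P(D^*D),\qquad\tau_n=\tr(C_nV)\le\|V\|\,s_n/n .
\]
We call the prior \emph{conjugate} if $\pi=\gamma$. When $\dim\G<\infty$ and $H_*$ is invertible, the term also covers the flat prior. In that case $\Sigma^{-1}=0$, and an improper posterior is assigned error $1$. A conjugate posterior is Gaussian with mean $\theta_n$ and a random covariance. The question is whether that covariance can be replaced by $C_n$ in total variation.

\begin{theorem}[Exponential Families]\label{thm:exp}
Let Assumption \ref{as:affine} hold with a conjugate prior. Then, for every $n$,
\[
\E\,\Delta_n(\theta_n)^2\le50\,\tau_n .
\]
If the setting is fixed, and $Av=0$ implies that $D(x)v=0$ for $\P$-almost every $x$, then $\tau_n\to0$.
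\end{theorem}

\noindent Appendix \ref{app:exp} gives the proof. The last statement requires no relation between $\Sigma$, $K$ and $\P$. The model may be misspecified, and $f$ need not attain its infimum.

\subsection{Sharpness of the Rates}\label{sec:lower}

Under a non-degeneracy condition, $\sqrt{\tau_n}$ is the exact order of the error in each individual model.

\begin{theorem}[Converse for Exponential Families]\label{thm:converse}
Let Assumption \ref{as:affine} hold with a conjugate prior. Suppose that $n\tau_n\to\infty$ and $\P\|DC_n^{1/2}\|_2^4\le Ln\tau_n^2$. Suppose also that there are $k\le L$ vectors $v_i$, with $|v_i|_\Sigma^2\le Ln$ and $\ip{v_i}{Vv_i}\le L$, such that for $\P$-almost every $x$
\begin{equation}\label{eq:span}
\|D(x)v\|^2\le L\sum_{i=1}^k\ip{D(x)v}{Av_i}^2\qquad\text{for all }v\in\G .
\end{equation}
Then $\E\Delta_n^*\ge\min(1,\sqrt{\tau_n})/M$ for all large $n$. Hence $\Delta_n^*\to0$ in probability if and only if $\tau_n\to0$.
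\end{theorem}

\noindent See Appendix \ref{app:converse}. For the Langevin operator, \eqref{eq:span} holds if $\sum_i(Av_i)(x)(Av_i)(x)^\top\succeq K(x,x)/L$. It thus suffices that a bounded number of the functions $Av$ span $\R^d$ uniformly over the support of $\P$.

The nonlinear rates are attained in the following \emph{periodic setting}. The domain is $\R/2\pi\mathbb Z$, the law $\P$ is uniform, the Stein operator is the Langevin operator, and
\begin{equation}\label{eq:kernel}
K(x,y)=\lambda_0+2\sum_{k\ge1}\lambda_k\cos k(x-y),\qquad\lambda_k>0,\qquad\sum_kk^2\lambda_k<\infty .
\end{equation}
Write $\phi_k(x)=\sqrt2\cos kx$. A model is specified by its score $(\log p_\theta)'$.

\begin{theorem}[Sharpness for Nonlinear Models]\label{thm:sharp}
In the periodic setting take $\lambda_k=\max(1,k)^{-4}$, $\Theta=(-1,1)$, $\Sigma=1$ and $w=1$, and let $k=k_n\to\infty$. Both models below satisfy Assumptions \ref{as:smooth}--\ref{as:prior} with $\theta_*=0$, $\omega=0$ and a fixed $L$, and both have $s_n\asymp s_n^+\asymp k^4$.
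\begin{enumerate}[label=(\roman*)]
\item If $(\log p_\theta)'=(1+|\theta|^3)\phi_1+\theta\phi_k$ and $k^4=o(n^{1/4})$, then $s_n^2/\sqrt n=O_P(\Delta_n^*)$.
\item If $(\log p_\theta)'=\theta^2\phi_1+\theta\phi_k$ and $k^4=o(n^{1/2})$, then $f(\theta_*)=0$ and $s_n^+/\sqrt n=O_P(\Delta_n^*)$.
\end{enumerate}
Moreover, $\Delta_n^*$ fails to converge to zero in probability for some sequence with $s_n\asymp n^{1/4}$ in the first model, and for some sequence with $s_n^+\asymp n^{1/2}$ in the second.
\end{theorem}

\noindent This is proved in Appendix \ref{app:sharp}.

\subsection{Contraction, Robustness and Coverage}\label{sec:conseq}

In finite dimension, \citet{Matsubara2022} also give an $n^{-1/2}$ bound on the posterior excess loss and a bound on the effect of infinitesimal contamination. For well-specified exponential families, both have stronger counterparts in infinite dimension.

\begin{theorem}[Statistical Consequences]\label{thm:conseq}
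Let the setting be fixed, and let Assumptions \ref{as:prior} and \ref{as:affine} hold, with $H_*$ injective, $f(\theta_*)=0$ and $|\theta_*|_\Sigma<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\Delta_n(\tilde\theta_n)\to0$ in probability.
\item $\int f\,\mathrm d\pi_n^D=O_P\{(1+d_n)/n\}=o_P(n^{-1/2})$.
\item Suppose that $\sup_x\{\|\xi_{\theta_*}(x)\|+\|D(x)\|_2\}<\infty$ and $k_n=o(\sqrt n)$. Then the largest change in $\pi_n^D$, in total variation, caused by replacing $k_n$ observations tends to zero in probability.
\item Let $\sigma=\P\|\xi_{\theta_*}\|^2$, let $0<\alpha<1/2$, and let $z_\alpha$ be the upper $\alpha$-quantile of $\N(0,1)$. Then, in outer probability,
\[
\limsup_n\Pr\big\{\theta_*\notin B\text{ for some closed convex }B\text{ with }\pi_n^D(B)\ge1-\alpha\big\}\le2\sigma/z_\alpha^2 .
\]
\end{enumerate}
\end{theorem}

\noindent See Appendix \ref{app:conseq}. A learning rate $\beta$ multiplies $\sigma$ by $\beta$. Hence any fixed $\beta\le\alpha z_\alpha^2/(2\sigma)$ makes all closed convex credible sets of level $1-\alpha$ simultaneously valid in the limit, whatever the dimension. Such sets can be very conservative, as is familiar for Gaussian priors that undersmooth \citep{Knapik2011}.

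\section{Examples}\label{sec:examples}

\subsection{The Kernel Exponential Family}

The density model of \citet[Section 6.3]{Matsubara2022} has a Gaussian base density on $\R$, statistics $t_{i+1}(x)=x^ie^{-x^2/2}/\sqrt{i!}$, and prior variances $100\,i^{-1.1}$. Its kernel is an inverse multi-quadric, multiplied in each argument by a weight $\mu(x)$ equal to $1$ or $(1+x^2)^{-1/2}$. We hold the length-scale fixed, take $\G=\ell^2$, and let $\P$ be any law with finite variance.

Since $\sum_it_i(x)t_i(y)=e^{-(x-y)^2/2}$, we have $\sum_it_i'(x)^2=1$ and $\|D(x)\|_2^2=K(x,x)\le1$. So Assumption \ref{as:affine} holds. An inverse multi-quadric is a mixture of Gaussian kernels, and therefore embeds finite signed measures injectively. Thus $Av=0$ forces $\mu\ip{v}{t'}=0$ almost everywhere under $\P$, and Theorem \ref{thm:exp} gives $\Delta_n(\theta_n)\to0$ in probability for $p=\infty$.

The convergence is also uniform over all truncation levels $p$. Indeed,
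\[
\ip{l}{C_nl}=\sup_h\{2\ip lh-|h|_\Sigma^2-n\ip{h}{H_*h}\}
\]
decreases when $h$ is confined to the first $p$ coordinates, and hence so does $\tau_n$.

\subsection{Exact Thresholds for the Dimension}

In the periodic setting, let the score be a linear combination of $\sqrt2\cos kx$ and $\sqrt2\sin kx$ for $1\le k\le q$. Let $p=2q\to\infty$ and take the flat prior. Then $H_*$ has the eigenvalues $2\lambda_k$, each twice, and $V=K(0,0)I$. Also $\|D(x)C_n^{1/2}\|_2^2=\tau_n$ for all $x$. The two coordinates with $k=1$ give $\sum_i(Av_i)(x)^2=2\lambda_1^2$, which verifies \eqref{eq:span}. By Theorems \ref{thm:exp} and \ref{thm:converse},
\[
\E\Delta_n^*\asymp\min\big(1,\sqrt{s_n/n}\big),\qquad s_n=1+\sum_{k=1}^q\lambda_k^{-1}.
\]
For a Sobolev kernel, with $\lambda_k\asymp k^{-2\nu}$, the Bernstein--von Mises theorem holds if and only if $p=o(n^{1/(2\nu+1)})$. For the analytic kernel with $\lambda_k=e^{-k}$, it holds if and only if $2\log n-p\to\infty$. For every kernel \eqref{eq:kernel}, the Cauchy--Schwarz inequality gives $s_n\gtrsim q^4$, so $p=o(n^{1/4})$ is necessary. By comparison, $p^2=o(n)$ suffices for ordinary posteriors in exponential families, up to a model-dependent factor \citep{Katsevich2023}.

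\subsection{A Nonlinear Nonparametric Model}

Take the kernel of Theorem \ref{thm:sharp}. Let $\G$ consist of the odd functions in the periodic $L^2$-Sobolev space $W^2$ of order two, and let $\Theta$ be an open ball. Set $(\log p_\theta)'=\Lambda\circ\theta$, where $\Lambda$ is smooth and odd with $\Lambda'>0$, and let $\P=\P_{\theta_*}$. Assumption \ref{as:smooth} holds because point evaluations are uniformly bounded on $\G$.

By Stein's identity, $\|F(\theta)\|$ is equivalent to the $W^{-2}$ norm of
\[
(\Lambda\circ\theta-\Lambda\circ\theta_*)p_{\theta_*}=g_\theta h,\qquad h=\theta-\theta_*,\qquad g_\theta=p_{\theta_*}\int_0^1\Lambda'(\theta_*+uh)\,\mathrm du .
\]
Both $g_\theta$ and $1/g_\theta$ are bounded in the algebra $W^2$, so they are uniformly bounded multipliers of its dual $W^{-2}$. Hence $f(\theta)\asymp\|h\|_{W^{-2}}^2\asymp\ip h{H_*h}$, and Assumption \ref{as:growth} holds whenever $|\theta_*|_\Sigma<\infty$. In the orthonormal sine basis of $\G$, the operator $H_*$ is comparable to $\operatorname{diag}(k^{-8})$. For $\Sigma=\operatorname{diag}(k^{-b})$ this gives $s_n\asymp s_n^+\asymp n^{9/(b+8)}$, and Theorem \ref{thm:well} applies for all $b>10$.

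\section{Conclusion}\label{sec:conclusion}

The closest earlier work forms three groups. (1) Limit theorems for generalised posteriors in fixed dimension are due to \citet{Chernozhukov2003} and \citet{Miller2021}. The latter underlies the results for unnormalised models in \citet{Matsubara2022} and \citet{Sonobe2026}. In infinite dimension, \citet{Mildner2026} proves consistency and contraction rates for non-additive losses. (2) Quasi-posteriors for ill-posed moment conditions share with KSD-Bayes the feature of an estimated operator. \citet{Kato2013} proves a Bernstein--von Mises theorem for instrumental variables with slowly growing sieves, and \citet{Kankanala2025} studies Gaussian process priors. (3) Quantitative Gaussian approximations in high dimension are developed by \citet{Lu2017}, \citet{SpokoinyPanov2019}, \citet{Spokoiny2022}, \citet{Katsevich2023} and \citet{KatsevichSpokoiny2025}. Our division of the error into a local part and a tail follows that tradition. Two further issues arise for KSD-Bayes. A non-convex loss must be controlled over an infinite-dimensional set using only second moments. Also, the observed Hessian used by a Laplace approximation must be replaced by $H_*$, and this step produces the errors in Theorem \ref{thm:converse} and Theorem \ref{thm:sharp}.

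We have shown that KSD-Bayes is asymptotically Gaussian in total variation in growing and infinite dimension, at three sharp rates that depend on linearity and on correct specification. To our knowledge, neither these upper bounds nor their converses were previously available.

Some limitations remain. The nonlinear theorems need quadratic growth and a target in the Cameron--Martin space. Their rates are optimal over the stated classes, and particular models may do better. The kernel and the learning rate are not allowed to depend on the data. Finally, just as in fixed dimension, asymptotic normality does not imply calibration under misspecification.

\appendix
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

Appendix \ref{app:proofs} proves the results of Section \ref{sec:theory}. It draws on two standard tools, which are collected in Appendix \ref{app:aux}.

\section{Proofs of Theoretical Results}\label{app:proofs}

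We write $h=\theta-\theta_*$, $|v|_n^2=|v|_\Sigma^2+n\ip v{H_*v}=|C_n^{-1/2}v|^2$ and $z_n=\int e^{-n\ip v{H_*v}/2}\gamma(\mathrm dv)$. We repeatedly use the following fact. If a finite measure is within $\delta$ of a probability measure in $L^1$ norm, then its normalisation is within $\delta$ of that measure in $\TV$.

\subsection{Proof of Theorem \ref{thm:general} (Bernstein--von Mises in Any Dimension)}\label{app:general}

\begin{proof}
Abbreviate $s=s_n$ and $\zeta=\zeta_n$, and put
\[
t=s/n\ge\tr C_n,\qquad r=\zeta s/\sqrt n\ge\sqrt t,\qquad\varepsilon=rs=\zeta s^2/\sqrt n .
\]
We assume that $\P_nm^2\le L^2$, and that $\varepsilon$ is below a small constant depending on $L$. In particular $s\le n^{1/4}$, and $n\ge\varepsilon^{-2}$ is large. The maps $F$ and $F_n$ and their first two derivatives are bounded by $L$ and are $L$-Lipschitz. Since $\nabla^2f_n[v,v]=2\|\partial F_nv\|^2+2\ip{F_n}{\partial^2F_n[v,v]}$, and likewise for $f$, we have $\|H_*\|\le4L^2$ and
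\begin{equation}\label{eq:hess}
\|\nabla^2f_n(\theta)-H_*\|\le M(\zeta/\sqrt n+|h|).
\end{equation}

\noindent\textbf{Part (a): a global quadratic minorant.}
Let $y_\theta(x)=2\ip{F(\theta)}{\xi_\theta(x)-F(\theta)}$. Then $\P y_\theta=0$ and
\[
f_n(\theta)=f(\theta)+\P_ny_\theta+\|F_n(\theta)-F(\theta)\|^2 .
\]
Set $\ell=n\P_n\nabla y_{\theta_*}$ and $R(h)=n\P_n(y_\theta-y_{\theta_*})-\ip\ell h$. Then $|\ell|\le2L\zeta\sqrt n$, and Assumption \ref{as:growth} gives
\begin{equation}\label{eq:min0}
n\{f_n(\theta)-f_n(\theta_*)\}\ge\frac n{2L}\ip h{H_*h}+\ip\ell h+R(h)-\zeta^2 .
\end{equation}
We have $\|\nabla^2y_\theta\|\le\bar m:=8L(m+L)$, and both $\P\bar m^2$ and $\P_n\bar m^2$ are at most $256L^4$. Hence $\|\nabla^2R\|\le16L^2n$. For fixed $h$, the quantities $R(h)$ and $\nabla R(h)$ are sums of independent centred terms, bounded in norm by $\bar m(x_i)|h|^2$ and $\bar m(x_i)|h|$ respectively.

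We discretise only the directions of large prior variance, and let the prior absorb the rest. Let $\sigma_j$ be the eigenvalues of $\Sigma$. From $C_n\succeq(\Sigma^{-1}+4L^2nI)^{-1}$ we get $\sum_j\min(n\sigma_j,1)\le Ms$. Let $Q$ be the spectral projection of $\Sigma$ onto the eigenvalues not exceeding $(2000L^2n)^{-1}$. Then $I-Q$ has rank $J\le Ms$, and $n\tr(Q\Sigma)\le Ms$.

Partition $(I-Q)(\Theta-\theta_*)$ into at most $(5Ln)^J$ cells of diameter at most $1/n$. Among the points of $\Theta-\theta_*$ that project into a given cell, choose one, $h'$, for which $|Qh'|$ is within $1/n$ of its infimum. Every $h\in\Theta-\theta_*$ then has a representative $h'$ with
\[
|h-h'|\le2|Qh|+2/n,\qquad|h'|\le3|h|+2/n .
\]
The representatives are deterministic. Lemma \ref{lem:self} and a union bound therefore give an event $\Omega_n$, of probability at least $1-n^{-2}$, on which $\P_nm^2\le L^2$ implies that
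\[
|R(h')|\le\chi|h'|^2\quad\text{and}\quad|\nabla R(h')|\le\chi|h'|,\qquad\chi:=M\sqrt{ns\log n},
\]
for all representatives. Taylor expansion at $h'$ now yields, for all $h\in\Theta-\theta_*$,
\[
|R(h)|\le\chi|h'|^2+\chi|h'||h-h'|+8L^2n|h-h'|^2\le\ip h{Bh}+M,
\]
where $B=36\chi I+64L^2nQ$. Substituting into \eqref{eq:min0},
\begin{equation}\label{eq:min}
n\{f_n(\theta)-f_n(\theta_*)\}\ge\frac n{2L}\ip h{H_*h}+\ip\ell h-\ip h{Bh}-M\zeta^2\qquad(\theta\in\Theta).
\end{equation}
Let $C'=(\Sigma^{-1}+nH_*/L)^{-1}$, so that $C'\preceq\Sigma$ and $C'\preceq LC_n$. We have $36\chi\tr C'\le Mn^{-1/8}\sqrt{\log n}\le1/24$ and $64L^2n\|Q\Sigma Q\|\le1/24$. Consequently
\begin{equation}\label{eq:B}
\|C'^{1/2}BC'^{1/2}\|\le1/12,\qquad\tr(BC')\le Ms .
\end{equation}

\noindent\textbf{Part (b): the centre.}
For $|h|_\Sigma<\infty$, the bounds \eqref{eq:min}, \eqref{eq:B} and $|h|\le\sqrt t\,|h|_n$ give
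\[
\Psi_n(\theta)-\Psi_n(\theta_*)\ge|h|_n^2/(3L)-M\zeta\sqrt s\,|h|_n-M\zeta^2 .
\]
So $\{\Psi_n\le\Psi_n(\theta_*)\}$ lies in $\{|h|_n\le M\zeta\sqrt s\}$. The latter set is compact in $\G$, and on it $|h|\le Mr=M\varepsilon/s$.

Let $\U=\{\theta:|h|\le\eta/s\}$, where $\eta=\eta(L)$ is small. For small $\varepsilon$ we have $\U\subset\Theta$ and $Mr\le\eta/(2s)$, and by \eqref{eq:hess}
\begin{equation}\label{eq:local}
n\|\nabla^2f_n-H_*\|\le M(\varepsilon+\eta)/t\le1/(8t)\qquad\text{on }\U .
\end{equation}
The function $\Psi_n$ is lower semicontinuous. On $\U$, its second derivative in a Cameron--Martin direction $v$ is at least $\frac78|v|_n^2$. It therefore has a unique minimiser $\theta_n$, and $|\theta_n-\theta_*|\le Mr$. The first order condition is $\ip{\theta_n}{v}_\Sigma=-n\ip{\nabla f_n(\theta_n)}v$.

\vspace{5pt}\noindent\textbf{Part (c): the local error.}
Let $\nu(\mathrm d\theta)=z_n^{-1}e^{\Psi_n(\theta_n)}w(\theta)e^{-nf_n(\theta)}\gamma(\mathrm d\theta)$ on $\Theta$. Its normalisation is $\pi_n^D$. Put $v=\theta-\theta_n$ and $G=\N(\theta_n,C_n)$. Lemma \ref{lem:gauss}(b,c) and the first order condition show that $\mathrm d\nu=we^{-\rho}\,\mathrm dG$ on $\Theta$, where
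\[
\rho=n\{f_n(\theta)-f_n(\theta_n)-\ip{\nabla f_n(\theta_n)}v-\tfrac12\ip v{H_*v}\}.
\]
On $\U$, \eqref{eq:hess} gives $|\rho|\le Mn(r+|v|)|v|^2$, and \eqref{eq:local} gives $|\rho|\le|v|^2/(16t)$. By Lemma \ref{lem:gauss}(a), $\int e^{|v|^2/(4t)}\mathrm dG\le e^{1/2}$. Using $|e^{-\rho}-1|\le|\rho|e^{|\rho|}$ and the concavity of $\omega$, we obtain
\[
\int_\U|we^{-\rho}-1|\,\mathrm dG\le Mn(rt+t^{3/2})+\omega(Mr+\sqrt t)\le M\{\varepsilon+\omega(r)\}.
\]
By Markov's inequality, $G(\U^c)\le4s^2t/\eta^2\le M\varepsilon$.

\vspace{5pt}\noindent\textbf{Part (d): the tail.}
Shift $\gamma$ by $\theta_*$. Then apply \eqref{eq:min}, Lemma \ref{lem:gauss}(b,c), $\Psi_n(\theta_n)\le\Psi_n(\theta_*)$ and $d_n\le4L^2s$ to get
\[
\nu(\Theta\setminus\U)\le e^{M\zeta^2s}\int e^{\ip h{Bh}}\;e^{-\ip\ell h-\ip{\theta_*}h_\Sigma}\;\mathbf 1\{|h|>\eta/s\}\;\N(0,C')(\mathrm dh).
\]
Apply H\"older's inequality with exponent $3$ for each of the three factors. The cube of the first has integral at most $e^{Ms}$, by \eqref{eq:B} and Lemma \ref{lem:gauss}(a). The exponent of the second is a centred Gaussian variable with variance at most $2Lt|\ell|^2+2L^2\le M\zeta^2s$. The third has integral at most $e^{1/2}\exp\{-\eta^2n/(4Ls^3)\}$, by Lemma \ref{lem:gauss}(a) and $\tr C'\le Lt$. Since $n/s^3=\zeta^2s/\varepsilon^2$, for small $\varepsilon$ we conclude that
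\[
\nu(\Theta\setminus\U)\le\exp\Big\{\zeta^2s\Big(M-\frac1{M\varepsilon^2}\Big)\Big\}\le M\varepsilon .
\]

Parts (c) and (d) prove the stated bound. The assumptions remain true when $L$ is increased to $L'$, and $\Pr(\P_nm^2>L'^2)\le(L/L')^2$. Together with $\zeta=O_P(1)$ and $\omega(\zeta x)\le\zeta\omega(x)$, this gives the final assertion.
\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed} (Fixed Dimension)}\label{app:fixed}

\begin{proof}
Apply Taylor's formula to $\theta\mapsto\ip g{\xi_\theta(x)}$ and its derivatives, and take the supremum over $\|g\|\le1$. This turns the smoothness hypothesis of Section \ref{sec:old} into Assumption \ref{as:smooth}.

The matrix $H_*$ is positive definite. Choose an open ball $\Theta_0\subset\Theta$ around $\theta_*$ on which the modulus $\omega$ is valid, the prior density is bounded, and $\nabla^2f\succeq H_*/2$. Lemmas 2 and 3 of \citet{Matsubara2022} state that $\sup_\Theta|f_n-f|\to0$ and $\hat\theta_n\to\theta_*$ almost surely. The minimum of $f$ is well separated, and every neighbourhood of $\theta_*$ has positive prior mass. Hence, almost surely, $\pi_n^D(\Theta\setminus\Theta_0)\le e^{-cn}$ eventually, for some $c>0$. We may therefore replace $\Theta$ by $\Theta_0$.

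Take $\Sigma=I$. For large $L$, Assumptions \ref{as:growth} and \ref{as:prior} hold on $\Theta_0$, the latter with a modulus of order $\omega(x)+x$. Moreover $s_n\le1+\tr H_*^{-1}$. Almost surely, $\Omega_n$ and $\P_nm^2\le L^2$ hold eventually. The bounded law of the iterated logarithm for centred square-integrable Hilbert space variables \citep[Chapter 8]{Ledoux1991} gives $\zeta_n=O(\sqrt{\log\log n})$ almost surely. So Theorem \ref{thm:general} yields both rates for $\Delta_n(\theta_n)$.

Finally, $\theta_n$ and $\hat\theta_n$ tend to $\theta_*$, with $\nabla f_n(\theta_n)=-\theta_n/n$ and $\nabla f_n(\hat\theta_n)=0$. By \eqref{eq:hess}, $|\theta_n-\hat\theta_n|=O(1/n)$. Also $nC_n=H_*^{-1}+O(1/n)$. The two Gaussian approximations thus differ by $O(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:well} (Well-Specified Models)}\label{app:well}

\begin{proof}
By increasing $L$, we can make the probability of $\mathcal E=\{\P_nm^2\le L^2,\ \zeta_n\le L\}$ as close to one as we wish, uniformly in $n$. We work on $\mathcal E$. Here $H_*=2A^*A$. Put
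\[
t=s_n^+/n,\qquad\varepsilon=\sqrt n\,t,\qquad Z=\sqrt nF_n(\theta_*),\qquad u=\sqrt nAh,\qquad\U=\{\theta:|h|\le n^{-1/4}\}.
\]
Then $\|Z\|\le L$, $\sqrt t\le\varepsilon\to0$, and $\U\subset\Theta$ for large $n$.

\vspace{5pt}\noindent\textbf{Part (a): the Gaussian measure.}
Write $e^{-\|Z+u\|^2}\gamma(\mathrm d\theta)=g\,G(\mathrm d\theta)$, where $G=\N(\tilde\theta_n,C_n)$ and $g$ is the total mass. Let $G_0=\N(\theta_*,C_n)$. By Lemma \ref{lem:gauss}(b,c),
\[
g\,\mathrm dG=z_ne^{-\|Z\|^2-|\theta_*|_\Sigma^2/2}\,e^{-2\ip Zu-\ip{\theta_*}h_\Sigma}\,\mathrm dG_0 .
\]
Under $G_0$, the vector $u$ has covariance $nAC_nA^*\preceq I/2$. The last exponent is therefore a centred Gaussian variable with variance at most $M$. It follows that, for all $\varphi\geq0$,
\begin{equation}\label{eq:contig}
g\ge z_n/M,\qquad\int\varphi\,\mathrm dG\le M\Big(\int\varphi^2\,\mathrm dG_0\Big)^{1/2}.
\end{equation}

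\noindent\textbf{Part (b): the local error.}
Let $\Gamma_1=\sqrt n\{\partial F_n(\theta_*)-A\}$, and view $\Gamma_2=\partial^2F_n(\theta_*)$ as an operator on $\G\otimes\G$. Both have Hilbert--Schmidt norm at most $L$. Taylor expansion gives $\sqrt nF_n(\theta)=Z+u+\delta$, where
\[
\delta=\Gamma_1h+\tfrac12\sqrt n\,\Gamma_2(h\otimes h)+\delta',\qquad\|\delta'\|\le L\sqrt n|h|^3 .
\]
Put $q=|h|+\sqrt n|h|^2$ and $W^2=|\Gamma_1^*u|^2+\|\Gamma_2^*u\|_2^2$. On $\U$ we have $q\le2$, $\|\delta\|\le Mq$ and $\|u\||h|\le L$. Hence $|\ip u\delta|\le(W+L^2)q$, and $\rho:=nf_n(\theta)-\|Z+u\|^2$ satisfies
\[
|\rho|=\big|2\ip{Z+u}\delta+\|\delta\|^2\big|\le M(1+W)q\qquad\text{on }\U .
\]
Although $\|u\|^2$ is typically of order $d_n$, the bound on the covariance of $u$ gives $\int W^2\mathrm dG_0\le L^2$. By Lemma \ref{lem:gauss}(a), both $e^{W^2/(4L^2)}$ and $e^{|h|^2/(4t)}$ have $G_0$-integral at most $e^{1/2}$. Now \eqref{eq:contig}, the Cauchy--Schwarz inequality and the concavity of $\omega$ yield
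\[
\int_\U|we^{-\rho}-1|\,\mathrm dG\le M\{\varepsilon+\omega(\sqrt t)\},\qquad G(\U^c)\le\sqrt n\int|h|^2\mathrm dG\le M\varepsilon .
\]

\noindent\textbf{Part (c): the tail.}
We bound the expected numerator of the posterior, as is usual in contraction theory \citep{Ghosal2017}. For fixed $\theta$, Lemma \ref{lem:self} gives
\[
\Pr\big(\mathcal E\cap\{\|F_n(\theta)-F(\theta)\|>\|F(\theta)\|/2\}\big)\le Me^{-nf(\theta)/M}.
\]
On the rest of $\mathcal E$ we have $f_n(\theta)\ge f(\theta)/4$. By Assumption \ref{as:growth}, there is thus a constant $c=c(L)\in(0,1]$ with $\E[\mathbf 1_{\mathcal E}e^{-nf_n(\theta)}]\le Me^{-cn\ip h{H_*h}/2}$. Let $C'=(\Sigma^{-1}+cnH_*)^{-1}$ and note that $n^{-1/2}=t/\varepsilon$. Fubini's theorem, Lemma \ref{lem:gauss}(b,c) and the Cauchy--Schwarz inequality give
\[
\E\Big[\mathbf 1_{\mathcal E}\int_{\Theta\setminus\U}we^{-nf_n}\mathrm d\gamma\Big]\le Mz_ne^{d_n/(2c)}\,\big[\N(0,C')\{|h|^2>t/\varepsilon\}\big]^{1/2}.
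\]
By the definition of $s_n^+$, we have $\tr C'\le t/c$ and $\|C'\|\le t/\{c(1+d_n)\}$. Lemma \ref{lem:gauss}(a), with $B=c(1+d_n)I/(4t)$, bounds the Gaussian probability by $\exp\{(1+d_n)(\frac12-\frac c{4\varepsilon})\}$. For small $\varepsilon$ the expectation is therefore at most $Mz_n\varepsilon$. Since $g\ge z_n/M$, the tail integral divided by $g$ is $O_P(\varepsilon)$ on $\mathcal E$. Together with Part (b), this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exp} (Exponential Families)}\label{app:exp}

\begin{proof}
Let $A_n=\P_nD$, and define
\begin{equation}\label{eq:T}
U=\sqrt{2n}\,AC_n^{1/2},\qquad\Xi=\sqrt{2n}\,(A_n-A)C_n^{1/2},\qquad T=U^*\Xi+\Xi^*U+\Xi^*\Xi .
\end{equation}
Then $\|U\|\le1$ and $\E\|\Xi\|_2^2\le2\tau_n$. The loss is quadratic with Hessian $2A_n^*A_n$. So, when it is proper, the posterior is $\N(\theta_n,\hat C_n)$ with
\[
\hat C_n=(\Sigma^{-1}+2nA_n^*A_n)^{-1}=C_n^{1/2}(I+T)^{-1}C_n^{1/2}.
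\]

Suppose that $\|\Xi\|_2\le1/5$. Then $\|T\|_2\le2.2\|\Xi\|_2<1/2$. Let $(e_j)$ be an orthonormal basis with $Te_j=\mu_je_j$. The series $\theta_n+\sum_jg_jC_n^{1/2}e_j$ has law $\N(\theta_n,C_n)$ for independent $g_j\sim\N(0,1)$. It has law $\pi_n^D$ for independent $g_j\sim\N(0,(1+\mu_j)^{-1})$. The Kullback--Leibler divergence between these two product laws is $\frac12\sum_j\{\mu_j-\log(1+\mu_j)\}\le\frac12\|T\|_2^2$. Pinsker's inequality then gives $\Delta_n(\theta_n)\le\|T\|_2/2$. Since $\Delta_n\le1$, in all cases
\begin{equation}\label{eq:path}
\Delta_n(\theta_n)\le5\|\Xi\|_2 ,
\end{equation}
and the first claim follows.

For a fixed setting with a flat prior, $\tau_n=O(1/n)$. Otherwise put $B=\Sigma^{1/2}H_*\Sigma^{1/2}$, so that $\tau_n=\tr\{(I+nB)^{-1}\Sigma^{1/2}V\Sigma^{1/2}\}$. The contractions $(I+nB)^{-1}$ converge strongly to the projection onto $\ker B$. The operator $\Sigma^{1/2}V\Sigma^{1/2}$ is trace class and, by hypothesis, vanishes on $\ker B$. Hence $\tau_n\to0$.
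\end{proof}

\subsection{Proof of Theorem \ref{thm:converse} (Converse for Exponential Families)}\label{app:converse}

\begin{proof}
We keep the notation \eqref{eq:T}. If the posterior is proper, a functional $\ip l\theta$ has variance $\ip y{(I+T)^{-1}y}$ under $\pi_n^D$ and variance $|y|^2$ under $\N(a,C_n)$, where $y=C_n^{1/2}l$. Such $y$ are dense in $\G$, so they approximate every eigenvector of $T$. Lemma \ref{lem:gauss}(d) gives
\[
\Delta_n^*\ge\min(1,\|T\|)/200 ,
\]
and by convention this also holds for an improper posterior. It remains to show that $\|T\|\ge\sqrt{\tau_n}/M$ with probability at least $1/M$.

Let $a_i=n^{-1/2}C_n^{-1/2}v_i$. Since $A^*A\preceq V$, we have $\|Av_i\|^2\le L$ and $|a_i|^2\le3L$. Moreover $Ua_i=\sqrt2Av_i$ and $\Xi a_i=\sqrt2(A_n-A)v_i=O_P(n^{-1/2})$. As $n\tau_n\to\infty$,
\begin{equation}\label{eq:dom}
|Ta_i-\Xi^*Ua_i|\le(1+\|\Xi\|_2)\|\Xi a_i\|=O_P\{(1+\sqrt{\tau_n})/\sqrt n\}=o_P(\sqrt{\tau_n}).
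\end{equation}
The vector $(\Xi^*Ua_i)_{i\le k}\in\G^k$ equals $2S$, where
\[
S=\sqrt n(\P_n-\P)Y,\qquad Y(x)=\big(C_n^{1/2}D(x)^*Av_i\big)_{i\le k}.
\]
Summing \eqref{eq:span} over $v=C_n^{1/2}e_j$, for an orthonormal basis $(e_j)$, gives the first of the inequalities
\[
L^{-1}\|DC_n^{1/2}\|_2^2\le|Y|^2\le L^2\|DC_n^{1/2}\|_2^2 .
\]
The second follows from $k\le L$ and $\|Av_i\|^2\le L$. Also $|\P Y|^2\le L^2/(2n)=o(\tau_n)$, because $\|U\|\le1$. Hence, for large $n$,
\[
\E|S|^2\ge\tau_n/(2L),\qquad\E|S|^4\le3(\P|Y|^2)^2+16\,\P|Y|^4/n\le M\tau_n^2 .
\]
The Paley--Zygmund inequality gives $\Pr\{|S|^2\ge\tau_n/(4L)\}\ge1/M$. Combined with \eqref{eq:dom} and $\sum_i|Ta_i|^2\le3L^2\|T\|^2$, this proves the lower bound. The equivalence then follows from Theorem \ref{thm:exp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp} (Sharpness for Nonlinear Models)}\label{app:sharp}

\begin{proof}
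Write $\lambda=k^{-4}$. The functions $e_j=\sqrt{\lambda_j}\phi_j$ are orthonormal in $\H$, with $\P(\phi_jK_x)=\sqrt{\lambda_j}e_j$ and $\P(\partial_xK_x)=0$. Thus
\[
F(\theta)=c(\theta)e_1+\sqrt\lambda\,\theta e_k,\qquad f(\theta)=c(\theta)^2+\lambda\theta^2,
\]
where $c(\theta)=1+|\theta|^3$ in (i) and $c(\theta)=\theta^2$ in (ii). In both cases $H_*=2\lambda$, $C_n=(1+2n\lambda)^{-1}$ and $d_n\le1$. The envelope $m$ can be taken to be a constant independent of $k$. This verifies the assumptions and the orders of $s_n$ and $s_n^+$.

Let $\varepsilon=n^{-1/2}\lambda^{-2}$ in (i) and $\varepsilon=n^{-1/2}\lambda^{-1}$ in (ii), so that $\varepsilon\to0$. We will find a centre $a=o_P(1)$ such that the posterior density of $y=\sqrt{n\lambda}(\theta-a)$ is proportional to $e^{-q(y)-\rho(y)}$. Here $q(y)=(1+\mu)y^2+b_1y+b_0$ with $b_0,b_1=O_P(1)$, and uniformly over the range of $y$
\begin{equation}\label{eq:exp}
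|\rho(y)|\le o_P(\varepsilon)(1+y^4),\qquad q(y)+\rho(y)\ge y^2/4-O_P(1).
\end{equation}
In addition, $|\mu|/\varepsilon$ will converge in distribution to an almost surely positive limit.

This suffices for (i) and (ii). Indeed, \eqref{eq:exp} gives $|e^{-q-\rho}-e^{-q}|\le o_P(\varepsilon)(1+y^4)e^{-y^2/4}$. The mass of $e^{-q}$ outside the range of $y$ is $O_P(e^{-n\lambda/M})=o_P(\varepsilon)$. So the law of $y$ is within $o_P(\varepsilon)$ of a Gaussian with variance $1/\{2(1+\mu)\}$. Under any Gaussian law for $\theta$ with variance $C_n$, the variance of $y$ is $n\lambda C_n=\frac12+o(\varepsilon)$. Lemma \ref{lem:gauss}(d) yields $\Delta_n^*\ge|\mu|/200-o_P(\varepsilon)$.

\vspace{5pt}\noindent\textbf{Model (i):}
The difference $F_n-F$ and its first two derivatives are $O_P(n^{-1/2})$, uniformly in $\theta$. Hence $\psi=\Psi_n/n$ satisfies, uniformly,
\[
\psi''(\theta)=2\lambda+12|\theta|+30\theta^4+O_P(n^{-1/2}),
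\]
and $\psi''\ge\lambda$ with probability tending to one. Next,
\[
\sqrt n\,\psi'(0)=2\sqrt n\ip{F_n(0)}{F_n'(0)}=2\sqrt n\,\P_n(\phi_1\phi_k)+o_P(1).
\]
This converges in distribution to $\N(0,4)$, since $\phi_1\phi_k$ is uniformly bounded with mean $0$ and variance $1$. Therefore $|\theta_n|\le|\psi'(0)|/\lambda=O_P(\varepsilon\lambda)$. It follows that $\psi''=2\lambda\{1+o_P(1)\}$ between $0$ and $\theta_n$, and so $\theta_n=-\{1+o_P(1)\}\psi'(0)/(2\lambda)$.

Take $a=\theta_n$, $q+\rho=\Psi_n(\theta)-\Psi_n(\theta_n)\ge y^2/2$, $b_0=b_1=0$ and
\[
\mu=\frac{\psi''(\theta_n)}{2\lambda}-1=\varepsilon\big\{3\sqrt n|\psi'(0)|+o_P(1)\big\}.
\]
Since $\psi''$ is $M$-Lipschitz, $|\rho(y)|\le Mn(n\lambda)^{-3/2}|y|^3=M\varepsilon\sqrt\lambda|y|^3$. This proves \eqref{eq:exp}.

\vspace{5pt}\noindent\textbf{Model (ii):}
Take $a=0$ and $Z=\sqrt nF_n(0)=O_P(1)$. Then
\[
\sqrt nF_n(\theta)=Z+\varepsilon y^2e_1+ye_k+\delta,\qquad\|\delta\|\le O_P(1)|\theta|=O_P(\varepsilon\sqrt\lambda)|y| .
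\]
Expand $q+\rho=\Psi_n=\|\sqrt nF_n\|^2+y^2/(2n\lambda)$. This gives the first bound in \eqref{eq:exp}, with $b_0=\|Z\|^2$, $b_1=2\ip Z{e_k}$ and $\mu=2\varepsilon\ip Z{e_1}$. The second bound follows from $\|\sqrt nF_n\|\ge\{1-o_P(1)\}|y|-\|Z\|$. Lastly, $\ip Z{e_1}=\sqrt n\,\P_n\phi_1'$ converges in distribution to $\N(0,1)$.

\vspace{5pt}\noindent\textbf{Failure at the threshold:}
Suppose that in the first model $\E\Delta_n^*\to0$ along $k_n=\lceil(n^{1/4}/j)^{1/4}\rceil$, for every fixed integer $j\ge1$. We could then let $j=j_n\to\infty$ so slowly that $k_n\to\infty$ and $\E\Delta_n^*\le j_n^{-3}$. Along this sequence $\varepsilon\asymp j_n^{-2}$, which contradicts (i). The second model is handled in the same way, with $n^{1/2}$ in place of $n^{1/4}$ and $\varepsilon\asymp j_n^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conseq} (Statistical Consequences)}\label{app:conseq}

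\begin{proof}
We use \eqref{eq:T} and $Z=\sqrt nF_n(\theta_*)$, for which $\E\|Z\|^2=\sigma$. The operator $B=\Sigma^{1/2}H_*\Sigma^{1/2}$ is injective, so $(I+nB)^{-1}\to0$ strongly. Thus $\tr C_n\to0$ and $\|\Xi\|_2=o_P(1)$. Define $b_n\in\G$ by $\ip{b_n}x=\ip{\theta_*}{C_n^{1/2}x}_\Sigma$. With $a=\Sigma^{-1/2}\theta_*$,
\[
|b_n|^2=\sup_{0<|h|_\Sigma<\infty}\ip{\theta_*}h_\Sigma^2/|h|_n^2=\ip a{(I+nB)^{-1}a}\to0 .
\]

\noindent\textbf{Part (i):}
Write $\theta_n=\theta_*+C_n^{1/2}y_n$ and $\tilde\theta_n=\theta_*+C_n^{1/2}\tilde y_n$. The normal equations are
\[
y_n=-(I+T)^{-1}\{\sqrt2(U+\Xi)^*Z+b_n\},\qquad\tilde y_n=-(\sqrt2U^*Z+b_n).
\]
So $|\tilde y_n|\le\sqrt2\|Z\|+o(1)$ and $|y_n-\tilde y_n|=o_P(1)$. Now $\TV(\N(\theta_n,C_n),\N(\tilde\theta_n,C_n))\le|y_n-\tilde y_n|/2$, and \eqref{eq:path} proves the claim for $w=1$. For general $w$, concavity of $\omega$ gives
\[
\int|w-1|\,\mathrm d\N(\theta_n,\hat C_n)\le\omega\big\{|\theta_n-\theta_*|+(\tr\hat C_n)^{1/2}\big\}=o_P(1).
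\]

\noindent\textbf{Part (ii):}
We have $f(\theta)=\|Ah\|^2$ and $d_n=\|U\|_2^2$. For $w=1$,
\[
2n\int f\,\mathrm d\pi_n^D=\|Uy_n\|^2+\tr\{U(I+T)^{-1}U^*\}=O_P(1+d_n).
\]
The same order holds for general $w$, since $w$ is bounded and its integral tends to one in probability by Part (i). As $\|U\|\le1$, the number $d_n$ is at most the trace norm of $U$. That norm is at most $\sqrt{2n}\,\|A\|_2(\tr C_n)^{1/2}=o(\sqrt n)$.

\vspace{5pt}\noindent\textbf{Part (iii):}
Replacing $k_n$ observations changes $Z$ in norm, and $\Xi$ in Hilbert--Schmidt norm, by $O(k_n/\sqrt n)=o(1)$, uniformly over all replacements. The bounds in Part (i) depend on the data only through $Z$ and $\Xi$, and $\tilde y_n$ changes by $o(1)$. All the contaminated posteriors are therefore uniformly within $o_P(1)$ of the Gaussian $\N(\tilde\theta_n,C_n)$ built from the clean data.

\vspace{5pt}\noindent\textbf{Part (iv):}
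A non-empty closed convex set that omits $\theta_*$ lies in a half-space $\{\ip l{\theta-\theta_*}>0\}$ with $l\ne0$. Under $\N(\tilde\theta_n,C_n)$, every such half-space has probability at most $\Phi(|\tilde y_n|)$, where $\Phi$ is the standard normal distribution function. If the set has posterior probability at least $1-\alpha$, then $\Phi(|\tilde y_n|)\ge1-\alpha-\Delta_n(\tilde\theta_n)$. This forces $\sqrt2\|Z\|\ge z_\alpha-o_P(1)$, with a remainder that does not depend on the set. Markov's inequality completes the proof.
\end{proof}

\section{Auxiliary Theoretical Results}\label{app:aux}

\begin{lemma}[Gaussian Measures]\label{lem:gauss}
Let $c\in(0,1]$ and $C'=(\Sigma^{-1}+cnH_*)^{-1}$.
\begin{enumerate}[label=(\alph*)]
\item If $v\sim\N(0,C)$ in a separable Hilbert space, $B\succeq0$ and $\|C^{1/2}BC^{1/2}\|\le1/4$, then $\E e^{\ip v{Bv}}\le e^{2\tr(BC)}$. In particular, $\E e^{|v|^2/(4t)}\le e^{1/2}$ when $\tr C\le t$.
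\item We have $C'\preceq\Sigma$, $C'\preceq C_n/c$ and $e^{-cn\ip v{H_*v}/2}\gamma(\mathrm dv)=z'\,\N(0,C')(\mathrm dv)$, where $z'\le z_ne^{d_n/(2c)}$.
\item If $|a|_\Sigma<\infty$, then $\gamma(a+\mathrm dv)=e^{-\ip av_\Sigma-|a|_\Sigma^2/2}\gamma(\mathrm dv)$, where $\ip av_\Sigma$ denotes the measurable linear extension. Under $\N(0,C')$ this functional is centred, jointly Gaussian with $v$, and of variance at most $|a|_\Sigma^2$.
\item For real $a,a'$, $\varsigma>0$ and $\mu>-1$, $\TV\big(\N(a,\varsigma^2),\N(a',(1+\mu)\varsigma^2)\big)\ge\min(1,|\mu|)/200$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), diagonalise $C^{1/2}BC^{1/2}$ and use $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$. For (b), diagonalise $n\Sigma^{1/2}H_*\Sigma^{1/2}$, with eigenvalues $b_j$. This identifies the tilted measure and gives the operator inequalities. It also gives $d_n=\sum_jb_j/(1+b_j)$ and
\[
\Big(\frac{z'}{z_n}\Big)^2=\prod_j\frac{1+b_j}{1+cb_j}\le\exp\Big(\sum_j\frac{b_j}{1+cb_j}\Big)\le e^{d_n/c}.
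\]
Part (c) is the Cameron--Martin formula \citep[Section 2.4]{Bogachev1998}. Its second assertion follows from $C'\preceq\Sigma$, on approximating $a$ by its projections onto finitely many eigenvectors of $\Sigma$. Part (d) is contained in \citet[Theorem 1.3]{Devroye2018}.
\end{proof}

The next bound is a symmetrisation inequality of the kind developed by \citet{Panchenko2003}.

\begin{lemma}[Gaussian Tails from Two Moments]\label{lem:self}
Let $Y$ map $\X$ into a separable Hilbert space, with $\P Y=0$, $\|Y\|\le b$ and $\P b^2\le v$. Then, for $u>0$,
\[
\Pr\Big\{\Big\|\sum_{i=1}^nY(x_i)\Big\|>(2+u)\sqrt{nv},\ \ \P_nb^2\le v\Big\}\le4e^{-u^2/20}.
\]
\end{lemma}

\begin{proof}
Take an independent copy $(x_i')$ of the sample. By Markov's inequality, with probability at least $1/2$ it satisfies both $\|\sum_iY(x_i')\|\le2\sqrt{nv}$ and $\sum_ib(x_i')^2\le4nv$. Put $W_i=Y(x_i)-Y(x_i')$. The probability in the statement is then at most
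\[
2\Pr\Big\{\Big\|\sum_iW_i\Big\|>u\sqrt{nv},\ \ \sum_i\|W_i\|^2\le10nv\Big\}.
\]
The $W_i$ are symmetric, so we may multiply them by independent random signs $\epsilon_i$ and condition on the $W_i$. Hoeffding's inequality in Hilbert space \citep[Theorem 3.5]{Pinelis1994} bounds the conditional probability that $\|\sum_i\epsilon_iW_i\|>x$ by $2\exp\{-x^2/(2\sum_i\|W_i\|^2)\}$. Taking $x=u\sqrt{nv}$ gives the result.
\end{proof}

\end{document}
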